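\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
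\newcommand{\cW}{\mathcal{W}}

\title{\bf Robust Stochastic Linear-Quadratic Stackelberg Differential Games: State Feedback of Generically Minimal Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:} We study the zero-sum stochastic linear-quadratic Stackelberg game of Xiang and Shi, in which each player guards against a different unknown disturbance. For a state in $\R^n$, they represented the robust equilibrium as a feedback of a $10n$-dimensional process, assuming that several Riccati equations are solvable. We prove that dimension $3n$ suffices and is generically necessary. The upper bound holds for bounded deterministic coefficients whenever the nested optimization problems are uniformly convex or concave. It assumes no Riccati solvability and allows uncertainty in the diffusion. The lower bound concerns games of this kind with constant data, drift uncertainty and a nonzero additive noise term. Outside a null set of coefficients, the leader's control is not a Lipschitz function of any lower-dimensional diffusion with Lipschitz coefficients, on any time interval. For a hierarchy of $L$ players, both results hold with $(2^L-1)n$ in place of $3n$.

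\vspace{2mm}
\noindent{\bf Keywords:} Stackelberg differential game, model uncertainty, state feedback, minimal realization, Riccati equation

\section{Introduction}

Games in which one player commits before the other go back to von Stackelberg \cite{S34}. Their {\it stochastic linear-quadratic} (SLQ) theory began with Bagchi and Ba\c{s}ar \cite{BB81}. Yong \cite{Y02} wrote the open-loop solution as a feedback of a process of twice the state dimension, subject to the solvability of a Riccati equation, and Li and Yu \cite{LY18} treated hierarchies with more levels. We call the dimension of the enlarged process the {\it order} of the feedback. It is the number of variables that must be propagated to implement the equilibrium.

In zero-sum games the enlargement can be avoided. Sun, Wang and Wen \cite{SWW23} showed that, under uniform convexity-concavity, the Stackelberg equilibrium is a saddle point and is a feedback of the original state. Their work builds on the equivalence between uniform convexity and Riccati solvability due to Sun, Li and Yong \cite{SLY16}.

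Model uncertainty is often described by an adversarial disturbance that pays a quadratic penalty. See van den Broek et al.\ \cite{BES03} and Huang and Huang \cite{HH17}, and Huang, Wang and Yong \cite{HWY21} for a disturbance in the volatility. Huang, Wang and Wu \cite{HWW22} brought this approach to Stackelberg games. Later work includes robust incentive mean field games \cite{XS25} and leaders who guard against the followers' choice of equilibrium \cite{LZZ26}.

The closest work to ours is that of Xiang and Shi \cite{XS24}, where the two players of a zero-sum game face different unknown drifts. They solve four nested problems and enlarge the state from $n$ to $2n$, $5n$ and finally $10n$. Their main result \cite[Proposition 5.1]{XS24} is a feedback of order $10n$. The nonsymmetric Riccati equations of these three sizes are assumed to be solvable. Solvability is proved only when the diffusion depends on neither the state nor the controls, and then under a further invertibility hypothesis. We know of no later reduction of the order, and of no lower bound for it.

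In this paper we find the optimal order. The contributions are the following.

$\bullet$ If the coefficients are bounded and deterministic and the nested problems are uniformly convex or concave, the equilibrium has an explicit feedback representation of order $3n$ (Theorem \ref{thm-upper}). No Riccati equation is assumed solvable, and the disturbances may enter the diffusion. The theorem covers games in which the decoupling assumed in \cite{XS24} does not exist (Example \ref{ex-pole}).

$\bullet$ The order $3n$ cannot be lowered. Consider such games with constant data, drift uncertainty and a nonzero additive noise term, in any state and control dimensions. For almost all coefficients there is no representation of smaller order, even if it is nonlinear (Lipschitz), is designed for one initial state, and is required only on a short interval (Theorem \ref{thm-lower}).

$\bullet$ Under the corresponding assumptions, both results hold for $L$ players with the order $(2^L-1)n$. Without uncertainty, order $n$ suffices for every $L$. The exponential growth is therefore caused by the uncertainty.

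Several ideas are borrowed. Adjoining the follower's first-order condition with a multiplier is the method of \cite{Y02,LY18}. Homogeneous coordinates for Riccati equations are classical \cite{AFIJ03}, and Peng \cite{P00} continued the Riccati equations of stochastic Hamiltonian systems through blow-up. Reading a minimal dimension from predictions of the future is the principle of stochastic realization theory \cite{A74,LP15}. Malliavin calculus was used to exclude finite-dimensional realizations in \cite{BT05}.

Section 2 formulates the game. Section 3 turns the nested problems into a single critical point problem and decouples it. Section 4 gives the feedback representation. Section 5 proves the lower bound and ends with two examples, and Section 6 contains closing remarks.

\section{Preliminaries and problem formulation}

Let $W$ be a one-dimensional Brownian motion, $\mathbb F=\{\mathcal F_t\}$ its augmented natural filtration, and $T>0$. We write $L^2_{\mathbb F}$ for the progressively measurable processes $\phi$, of the appropriate dimension, with $\|\phi\|^2:=\E\int_0^T|\phi|^2\dd t<\infty$. The notation $M\gg0$ means $M\geqslant\delta I$ for some $\delta>0$. Tuples of vectors are read as columns.

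A {\it quadratic functional} on a Hilbert space has the form $\ip{\cH U}{U}+2\ip{a}{U}+c$, with $\cH$ bounded and self-adjoint. We call $\cH$ its {\it Hessian}, and call the functional uniformly convex if $\cH\gg0$. Two elementary facts will be used.

{\bf(F1)} The functional has a minimizer after the addition of every continuous linear term if and only if $\cH\gg0$. Indeed, the first property says that $\cH$ is nonnegative and onto, and a self-adjoint operator that is onto is invertible.

{\bf(F2)} Suppose the Hessian in one group of variables is invertible. The critical value over this group is then a quadratic functional of the other variables, whose Hessian is the Schur complement. The critical points of the two functionals correspond, and one Hessian is invertible if and only if the other is.

There are $L$ players with controls $u=(u_1,\dots,u_L)\in L^2_{\mathbb F}$, where $u_i(t)\in\R^{m_i}$ and $m_i\geqslant1$. Given a disturbance $f\in L^2_{\mathbb F}$, the state $x(t)\in\R^n$ solves
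\begin{equation}\label{state}
\left\{\begin{aligned}
\dd x&=\Big[Ax+\sum_{i=1}^LB_iu_i+B_0f\Big]\dd t+\Big[Cx+\sum_{i=1}^LD_iu_i+D_0f+\sigma\Big]\dd W,\\
x(0)&=\xi,
\end{aligned}\right.
\end{equation}
and the criterion is
\[
J(u,f):=\E\Big\{\int_0^T\Big[\ip{Qx}{x}+\sum_{i=1}^L\ip{R_iu_i}{u_i}\Big]\dd t+\ip{Gx(T)}{x(T)}\Big\}.
\]
Player $L$, the leader, moves first and player $1$ moves last. Player $j$ minimizes $\varepsilon_jJ$, where $\varepsilon_j:=(-1)^{j-1}$. This player knows a part $g_j$ of the disturbance and regards the remainder $v_j$ as adversarial. We denote by $x_j$ the solution of (\ref{state}) with $f=g_j+v_j$, and set
\[
J_j(v_j,u):=J(u,g_j+v_j)-\varepsilon_j\E\int_0^T\ip{N_jv_j}{v_j}\dd t.
\]

{\bf(H1)} $A,C,B_i,D_i$ $(0\leqslant i\leqslant L)$ are bounded, measurable and deterministic, $\sigma,g_j\in L^2_{\mathbb F}$, and $\xi\in\R^n$.

{\bf(H2)} $Q,R_j,N_j$ are symmetric, bounded, measurable and deterministic, and $G$ is a symmetric matrix.

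Write $u_{>j}:=(u_{j+1},\dots,u_L)$. Let $\widehat J_j(v_j,u_j,u_{>j})$ be $J_j$ with the responses of players $1,\dots,j-1$ inserted, so that $\widehat J_1=J_1$. The response of player $j$ to $u_{>j}$ is defined by

Problem {\bf(R$_j$)}:
\[
\inf_{u_j\in L^2_{\mathbb F}}\ \sup_{v_j\in L^2_{\mathbb F}}\ \varepsilon_j\widehat J_j(v_j,u_j,u_{>j}).
\]

{\bf(H3)} For $j=1,\dots,L$ in turn, $\varepsilon_j\widehat J_j$ is uniformly concave in $v_j$, and its supremum over $v_j$ is uniformly convex in $u_j$.

At each stage (H3) gives a unique response that is continuous and affine in $u_{>j}$, so $\widehat J_{j+1}$ is again quadratic. By (F1), (H3) says exactly that each of the $2L$ problems stays solvable when a linear term in its own variable is added. It does not involve $\xi,\sigma,g_j$, and it is imposed only for the initial time $0$.

\begin{mydef}
Under (H1)--(H3), the {\rm robust Stackelberg equilibrium} $(\bar v_j,\bar u_j)_{j=1}^L$ consists of the solution of Problem {\bf(R$_L$)} and the successive responses to $\bar u_L$.
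\end{mydef}

\begin{Remark}
The game of \cite{XS24} is the case $L=2$, $B_0=I$, $D_0=0$, with
\[
g_1=0,\quad v_1=f,\quad g_2=f_1,\quad v_2=f_2,\quad N_1=\tfrac\alpha2R_0,\quad N_2=\tfrac\gamma2\hat R_0
\]
in the notation used there. The hypotheses of their construction imply the four requirements of (H3). Their (A4) is the first. Their (A5), strongly regular solvability of the Riccati equation for $u_1$, is equivalent to uniform convexity of $J$ in $u_1$ \cite[Theorem 4.5]{SLY16}. Taking the supremum over $v_1$ can only increase the Hessian, which gives the second. Their (A7) and (A8) give the signs of the last two Hessians. They also assume that the optimality systems of these two problems are decoupled by Riccati solutions, where the inverse matrices are understood to be bounded. Such a decoupling solves the system for every forcing term, so (F1) gives the last two requirements.
\end{Remark}

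For $L=2$, the leader's concavity can often be checked directly. When $\xi,\sigma,g_1,g_2$ vanish and $\bar u_1$ is the response to $u_2$,
\begin{equation}\label{compare}
\inf_{v_2}\widehat J_2(v_2,u_2)\leqslant J\big((\bar u_1,u_2),0\big)\leqslant\sup_{v_1}J_1(v_1,\bar u_1,u_2)=\inf_{u_1}\sup_{v_1}J_1(v_1,u_1,u_2).
\end{equation}

\begin{mydef}\label{def-order}
Let $0\leqslant t'<t''\leqslant T$. A process $y$ has a {\rm feedback representation of order $k$} on $[t',t'']$ if there is an $\R^k$-valued process $\eta$, with $\eta(t')$ square integrable and $\mathcal F_{t'}$-measurable, such that on this interval
\[
\dd\eta=\mathsf a(t,\eta)\dd t+\mathsf b(t,\eta)\dd W,\qquad y=\mathsf h(t,\eta)\quad\text{a.e., a.s.}
\]
Here $\mathsf a,\mathsf b,\mathsf h$ are deterministic Borel maps, Lipschitz in $\eta$ uniformly in $t$, and square integrable in $t$ at $\eta=0$. They may depend on all the data of the game.
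\end{mydef}

For deterministic $f_1$, \cite[Proposition 5.1]{XS24} is an affine representation of order $10n$ in this sense.

\section{Robust Stackelberg strategies for the followers and the leader}

\subsection{The augmented problem}

A player and the corresponding disturbance are stationary for the same functional, so no multiplier is needed between them. We introduce one only when passing to the next player. Let $U_0$ be empty and $\bJ_0:=0$. For $0\leqslant j<L$, let $\widetilde U_j$ be a new variable in the same space as $U_j$, and put
\begin{equation}\label{lift}
\begin{aligned}
U_{j+1}&:=(U_j,\widetilde U_j,v_{j+1},u_{j+1}),\\
\bJ_{j+1}(U_{j+1},u_{>j+1})&:=J_{j+1}(v_{j+1},u)+\frac{\dd}{\dd\lambda}\bJ_j(U_j+\lambda\widetilde U_j,u_{>j})\Big|_{\lambda=0}.
\end{aligned}
\end{equation}

\begin{mylem}\label{lem-lift}
Let $J_1,\dots,J_L$ be any quadratic functionals on Hilbert spaces that satisfy (H3). Then the Hessian $\cH_j$ of $\bJ_j$ in $U_j$ is invertible. The components $(v_i,u_i)_{i\leqslant j}$ of the critical point are the responses to $u_{>j}$, and $\bJ_j=J_j$ at that point.
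\end{mylem}

\begin{proof}
For $j=1$ we have $\bJ_1=J_1$, and the claim follows from (H3) and (F2). Assume it for $j$, and fix $(v_{j+1},u_{>j})$. The Hessian of $\bJ_{j+1}$ in $(U_j,\widetilde U_j)$ has the form $\left(\begin{smallmatrix}*&\cH_j\\ \cH_j&0\end{smallmatrix}\right)$, so it is invertible. Stationarity in $\widetilde U_j$ says that $U_j$ is the critical point of $\bJ_j$. The last term of (\ref{lift}) then vanishes, and the critical value over $(U_j,\widetilde U_j)$ is $\widehat J_{j+1}$. Now eliminate $v_{j+1}$ and then $u_{j+1}$. By (H3), both Hessians are invertible and the critical points solve Problem {\bf(R$_{j+1}$)}. The claim for $j+1$ follows from (F2).
\end{proof}

Each $\bJ_j$ is an SLQ functional of a forward state $X_j$. To see this, start from $X_1=x_1$, $\bQ_1=Q$, $\bG_1=G$ and $\bR_1=\mathrm{diag}(-N_1,R_1)$. Let $\widetilde X_j$ solve the equation of $X_j$ with control $\widetilde U_j$, and with $u_{>j},\xi,\sigma$ and all $g_i$ replaced by zero. Then (\ref{lift}) gives
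\[
X_{j+1}=(X_j,\widetilde X_j,x_{j+1}),\qquad
\bQ_{j+1}=\begin{pmatrix}0&\bQ_j&0\\ \bQ_j&0&0\\0&0&Q\end{pmatrix},
\]
the same recursion for $\bG_{j+1}$, and
\[
\ip{\bR_{j+1}U_{j+1}}{U_{j+1}}=2\ip{\bR_jU_j}{\widetilde U_j}+\sum_{i\leqslant j+1}\ip{R_iu_i}{u_i}-\varepsilon_{j+1}\ip{N_{j+1}v_{j+1}}{v_{j+1}}.
\]
The dimension $d_j$ of $X_j$ satisfies $d_1=n$ and $d_{j+1}=2d_j+n$. From now on we drop the index $L$, so that
\[
d=(2^L-1)n
\]
and
\begin{equation}\label{aug}
\begin{aligned}
\dd X&=(\bA X+\bB U+\mathbf b)\dd t+(\bC X+\bD U+\Sigma)\dd W,\qquad X(0)=\Xi,\\
\bJ(U)&=\E\Big\{\int_0^T\big[\ip{\bQ X}{X}+\ip{\bR U}{U}\big]\dd t+\ip{\bG X(T)}{X(T)}\Big\}.
\end{aligned}
\end{equation}
Here $\bA=\mathrm{diag}(A,\dots,A)$, $\bC=\mathrm{diag}(C,\dots,C)$, and $\bQ,\bR,\bG$ are symmetric. In the block of $x_j$, the vectors $\mathbf b,\Sigma,\Xi$ equal $B_0g_j$, $D_0g_j+\sigma$ and $\xi$. They vanish in all blocks that carry a tilde.

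For $L=2$ we have $X=(x_1,\widetilde x_1,x_2)$, $U=(v_1,u_1,\widetilde v_1,\widetilde u_1,v_2,u_2)$ and
\[
\bB=\begin{pmatrix}B_0&B_1&0&0&0&B_2\\0&0&B_0&B_1&0&0\\0&B_1&0&0&B_0&B_2\end{pmatrix},
\]
with the same pattern for $\bD$.

\subsection{Decoupling of the Hamiltonian system}

Let $(Y,Z)$ solve the {\it backward stochastic differential equation} (BSDE)
\[
\dd Y=-(\bA^\top Y+\bC^\top Z+\bQ X)\dd t+Z\dd W,\qquad Y(T)=\bG X(T).
\]
By It\^o's formula, the gradient of $\bJ$ is $2(\bR U+\bB^\top Y+\bD^\top Z)$. With $\zeta:=(X,Y)$ and $w:=(U,Z)$, the critical point is therefore characterized by
\begin{equation}\label{ham}
\left\{\begin{aligned}
&\dd\zeta=(\cA\zeta+\cB w+h)\dd t+(\cC\zeta+\cD w+s)\dd W,\\
&\cM\zeta+\cN w=\rho,\qquad X(0)=\Xi,\qquad(\bG,-I)\zeta(T)=0,
\end{aligned}\right.
\end{equation}
where $h=(\mathbf b,0)$, $s=(\Sigma,0)$, $\rho=0$, $\cM:=(0,\bB^\top)$, $\cN:=(\bR,\bD^\top)$, and
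\[
\cA:=\begin{pmatrix}\bA&0\\-\bQ&-\bA^\top\end{pmatrix},\quad
\cB:=\begin{pmatrix}\bB&0\\0&-\bC^\top\end{pmatrix},\quad
\cC:=\begin{pmatrix}\bC&0\\0&0\end{pmatrix},\quad
\cD:=\begin{pmatrix}\bD&0\\0&I\end{pmatrix}.
\]
We shall also use (\ref{ham}) with general $h,s,\rho\in L^2_{\mathbb F}$.

A decoupling that expresses $Y$ through $X$ need not exist, so we look for a relation $K\zeta=\varphi$. For $K=(K_1,K_2)\in\R^{d\times2d}$, define the square matrix $\Delta$ and, where it is invertible, the matrix $\Theta$ by
\[
\Delta(t,K):=\begin{pmatrix}\cN\\K\cD\end{pmatrix}=\begin{pmatrix}\bR&\bD^\top\\K_1\bD&K_2\end{pmatrix},\qquad
\Theta(t,K):=-\Delta(t,K)^{-1}\begin{pmatrix}\cM\\K\cC\end{pmatrix}.
\]
Note that $\Theta(t,SK)=\Theta(t,K)$ for invertible $S$. The Riccati equation in homogeneous coordinates is
\begin{equation}\label{ric}
\dot K+K\big[\cA+\cB\Theta(t,K)\big]=0,\qquad K(T)=(\bG,-I).
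\end{equation}
A Lipschitz solution on $[\tau,T]$ is called {\it regular} if $\Delta(t,K(t))^{-1}$ is essentially bounded. A regular solution is unique by Gronwall's inequality. It has rank $d$ at every time, because it solves a linear equation with a bounded coefficient.

\begin{mylem}\label{lem-dec}
Let $K$ be regular on $[\tau,T]$, and let $(\varphi,\psi)$ solve the linear BSDE
\begin{equation}\label{bsde}
\dd\varphi=K(\cB\mu+h)\dd t+\psi\dd W,\quad\varphi(T)=0,\qquad\mu:=\Delta^{-1}\begin{pmatrix}0\\ \psi-Ks\end{pmatrix}.
\end{equation}
Let $\zeta$ solve the first equation of (\ref{ham}) with $w=\Theta\zeta+\mu$, from a square integrable $\mathcal F_\tau$-measurable value with $K(\tau)\zeta(\tau)=\varphi(\tau)$. Then $\cM\zeta+\cN w=0$ and $K\zeta=\varphi$ on $[\tau,T]$. In particular, $(\bG,-I)\zeta(T)=0$.
\end{mylem}

\begin{proof}
Multiplying $w=\Theta\zeta+\mu$ by $\Delta$ gives $\cM\zeta+\cN w=0$ and $K(\cC\zeta+\cD w+s)=\psi$. By (\ref{ric}), $\dd(K\zeta)=K(\cB\mu+h)\dd t+\psi\dd W=\dd\varphi$.
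\end{proof}

The next statement is an auxiliary step. We make no claim of novelty for it, and include a proof to keep the paper self-contained.

\begin{mypro}\label{prop-ric}
If the Hessian $\cH$ of (\ref{aug}) is invertible, then (\ref{ric}) has a regular solution on $[0,T]$, and $K_2(0)$ is invertible.
\end{mypro}

\begin{proof}
Take $\Xi=0$ and general $h,s,\rho$ in (\ref{ham}). For a given $U$, first $X$ and then $(Y,Z)$ are determined by a linear forward equation and a linear BSDE. The algebraic equation says that $\cH U-\rho$ is a linear function of $(h,s)$. The standard estimates for these equations \cite[Chapters 3 and 4]{Z17} and the invertibility of $\cH$ give a constant $c_0$ such that every square integrable solution satisfies
\begin{equation}\label{apriori}
|Y(0)|^2+\|w\|^2\leqslant c_0\Big\{\E\Big(\int_0^T|h|\dd t\Big)^2+\|s\|^2+\|\rho\|^2\Big\}.
\end{equation}

Suppose $K$ is regular on $[\tau,T]$, where $0<\tau\leqslant T$. For $\tau=T$ this refers only to the terminal value. Write $K(\tau)=S\Lambda$ with $S$ invertible and $\Lambda\Lambda^\top=I$. Let $\delta\in(0,1]$ and $I_\tau:=[\tau-\delta,\tau]\cap[0,T]$. For a deterministic square integrable $\vartheta$ supported in $I_\tau$, set
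\[
w(t):=\vartheta(t),\qquad\zeta(t):=\int_0^t(I-\Lambda^\top\Lambda)\cD\vartheta\,\dd W,\qquad t\in[0,\tau].
\]
Since $K(\tau)\zeta(\tau)=0$, Lemma \ref{lem-dec} with $h=s=0$ extends $(\zeta,w)$ to $[0,T]$. The result solves (\ref{ham}) with $\Xi=0$ and with forcing terms that vanish outside $I_\tau$. On $I_\tau$ they are
\[
h=-\cA\zeta-\cB\vartheta,\qquad s=-\cC\zeta-\Lambda^\top\Lambda\cD\vartheta,\qquad\rho=\cM\zeta+\cN\vartheta.
\]
Both $\E\int_{I_\tau}|\zeta|^2\dd t$ and $\E(\int|h|\dd t)^2$ are at most a constant times $\delta\|\vartheta\|^2$. Hence (\ref{apriori}) yields
\[
\|\vartheta\|^2\leqslant c_1\delta\|\vartheta\|^2+2c_0\|\Delta(\cdot,\Lambda)\vartheta\|^2,
\]
with $c_1$ independent of $\tau,\delta,\vartheta$. Fix $\delta$ with $c_1\delta\leqslant1/2$. As $\vartheta$ is arbitrary and $\Delta$ is square, $\Delta(t,\Lambda)^{-1}$ exists and has operator norm at most $2\sqrt{c_0}$ for a.e.\ $t\in I_\tau$.

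For these $t$, the vector field of (\ref{ric}) is bounded and Lipschitz on a ball around $\Lambda$, with radius and constants independent of $\tau$. Picard iteration gives a solution with value $\Lambda$ at $\tau$ and bounded $\Delta^{-1}$ on $[\tau-\delta',\tau]\cap[0,T]$, where $\delta'>0$ is independent of $\tau$. Multiplied by $S$, it extends $K$. Finitely many such steps reach $0$.

Finally, if $K_2(0)y=0$, Lemma \ref{lem-dec} gives an unforced solution of (\ref{ham}) with $\zeta(0)=(0,y)$. Then $y=0$ by (\ref{apriori}).
\end{proof}

\section{Robust Stackelberg equilibrium}

Under (H1)--(H3), Lemma \ref{lem-lift} and Proposition \ref{prop-ric} provide the regular solution $K$ on $[0,T]$. Let $(\varphi,\psi,\mu)$ be given by (\ref{bsde}) with $h=(\mathbf b,0)$ and $s=(\Sigma,0)$. Define $\widehat K$ and the $2d\times d$ matrices $\Psi_1,\Psi_2$ by
\[
\dot{\widehat K}+\widehat K\big[\cA+\cB\Theta(t,K)\big]=0,\quad\widehat K(T)=(I,0),\qquad
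(\Psi_1,\Psi_2):=\begin{pmatrix}\widehat K\\K\end{pmatrix}^{-1}.
\]
The inverse exists at $T$, and hence at all times. Moreover,
\begin{equation}\label{Psi}
\dot\Psi_1=(\cA+\cB\Theta)\Psi_1,\qquad\Psi_1(T)=\begin{pmatrix}I\\ \bG\end{pmatrix}.
\end{equation}
We set
\[
\begin{gathered}
F:=\widehat K(\cC+\cD\Theta)\Psi_1,\qquad e:=\widehat K\big[(\cC+\cD\Theta)\Psi_2\varphi+\cD\mu+s\big],\\
Y_0:=K_2(0)^{-1}\big[\varphi(0)-K_1(0)\Xi\big].
\end{gathered}
\]

\begin{mythm}\label{thm-upper}
Let (H1)--(H3) hold, and let $\chi$ be the process of dimension $d=(2^L-1)n$ that solves
\begin{equation}\label{chi}
\dd\chi=\widehat K(\cB\mu+h)\dd t+(F\chi+e)\dd W,\qquad\chi(0)=\widehat K(0)\begin{pmatrix}\Xi\\Y_0\end{pmatrix}.
\end{equation}
Then the robust Stackelberg equilibrium consists of the components $(v_j,u_j)_{j=1}^L$ of $\bar U$, where
\begin{equation}\label{feedback}
\begin{pmatrix}X\\Y\end{pmatrix}=\Psi_1\chi+\Psi_2\varphi,\qquad
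\begin{pmatrix}\bar U\\Z\end{pmatrix}=\Theta(\Psi_1\chi+\Psi_2\varphi)+\mu.
\end{equation}
The leader's robust value is
\[
J_L(\bar v_L,\bar u)=\ip{Y_0}{\Xi}+\E\int_0^T\big[\ip{Y}{\mathbf b}+\ip{Z}{\Sigma}\big]\dd t.
\]
If $\sigma$ and all $g_j$ are deterministic, (\ref{chi})--(\ref{feedback}) is an affine feedback representation of order $d$ in the sense of Definition \ref{def-order}.
\end{mythm}

\begin{proof}
Apply Lemma \ref{lem-dec} with $\tau=0$ and $\zeta(0)=(\Xi,Y_0)$. The resulting pair $(\zeta,w)$ solves (\ref{ham}) with $\rho=0$. Thus $\bar U$ is the critical point of $\bJ$, and Lemma \ref{lem-lift} identifies its components with the equilibrium. Put $\chi:=\widehat K\zeta$. Since $K\zeta=\varphi$, we obtain (\ref{feedback}), and It\^o's formula gives (\ref{chi}).

The value follows from It\^o's formula for $\ip YX$, the identity $\bB^\top Y+\bD^\top Z=-\bR\bar U$, and the equality $\bJ=J_L$ at the critical point. For deterministic forcing terms, $\psi=0$ and $\varphi,\mu,e$ are deterministic, which proves the last assertion.
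\end{proof}

In two important cases the feedback takes the familiar form, with $X$ in place of $\chi$.

\begin{mypro}
Let (H1)--(H3) hold. Suppose that $D_0=\dots=D_L=0$, or that (H3) also holds for the game on $[t,T]$ for every $t\in(0,T)$. Then $K_2$ is invertible on $[0,T]$, and $P:=-K_2^{-1}K_1$ is a symmetric solution of
\begin{equation}\label{classical}
\dot P+P\bA+\bA^\top P+\bC^\top P\bC+\bQ-(P\bB+\bC^\top P\bD)\bR_P^{-1}(\bB^\top P+\bD^\top P\bC)=0
\end{equation}
with $P(T)=\bG$, where $\bR_P:=\bR+\bD^\top P\bD$ has a bounded inverse. Moreover,
\[
\bar U=-\bR_P^{-1}\big[(\bB^\top P+\bD^\top P\bC)X+\bB^\top K_2^{-1}\varphi+\bD^\top(K_2^{-1}\psi+P\Sigma)\big].
\]
\end{mypro}

\begin{proof}
In the first case $\Delta=\mathrm{diag}(\bR,K_2)$, so regularity and continuity make $K_2$ invertible everywhere. In the second case, let $t<T$ and $K_2(t)y=0$. Lemma \ref{lem-dec} gives an unforced solution on $[t,T]$ with $\zeta(t)=(0,y)$. Its control lies in the kernel of the Hessian on $[t,T]$, so it vanishes by Lemma \ref{lem-lift}. Hence $X=Y=0$ and $y=0$.

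Now $K=-K_2(P,-I)$. The matrix $\Delta(t,(P,-I))$ has a bounded inverse, whose upper left block is $\bR_P^{-1}$. Multiplying (\ref{ric}) by $-K_2^{-1}$ on the left and by $\binom IP$ on the right gives (\ref{classical}). Since $P^\top$ solves the same equation, Gronwall's inequality gives $P=P^\top$. For the last formula, insert
\[
Y=PX+K_2^{-1}\varphi,\qquad Z=P(\bC X+\bD\bar U+\Sigma)+K_2^{-1}\psi
\]
into $\bR\bar U+\bB^\top Y+\bD^\top Z=0$.
\end{proof}

\begin{Remark}
If $B_0=D_0=0$, then $\bar v_j=0$ and all players optimize the same functional $J$. By (H3) and (F2), the Hessian of $J$ in $u$ is invertible and $\bar u$ is its critical point. The construction above then applies to $J$ itself and gives order $n$ for every $L$. Compare \cite{SWW23} for $L=2$.
\end{Remark}

\section{Minimal order of the robust Stackelberg equilibrium}

In this section we impose the following assumption.

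{\bf(H4)} $B_0=I$ and $D_0=0$. All other data are deterministic and constant in time, and $\sigma\ne0$.

Fix $T,L,n,m_j,\xi,g_j$ and $\sigma$. We regard
\[
p:=\big(A,C,Q,G,(B_j,D_j,R_j,N_j)_{j=1}^L\big)
\]
as a point of a Euclidean space, and let $\cW$ be the set of those $p$ for which (H3) holds.

\subsection{A criterion for minimality}

Let $p\in\cW$, and let $H(t)$ consist of the rows of $\Theta\Psi_1$ that belong to $u_L$. By Theorem \ref{thm-upper}, both $\bar u_L-H\chi$ and the drift of $\chi$ are deterministic.

The components of $\chi(t)$ belong to the Malliavin space $\mathbb D^{1,2}$ \cite[Section 2.2]{N06}. If $\dd\Pi=F\Pi\dd W$ and $\Pi(0)=I$, the Malliavin derivative of $\chi(t)$ at a time $r\leqslant t$ is $\Pi(t)\Pi(r)^{-1}(F\chi+e)(r)$. By It\^o's formula, the Malliavin matrix $\Gamma(t)$ of $\chi(t)$ solves
\begin{equation}\label{Gamma}
\dd\Gamma=\big[F\Gamma F^\top+(F\chi+e)(F\chi+e)^\top\big]\dd t+(F\Gamma+\Gamma F^\top)\dd W,\qquad\Gamma(0)=0.
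\end{equation}
Define
\[
\Upsilon(p):=\det\Big(\int_0^TH^\top H\,\dd t\Big)\cdot\E\det\Gamma(T).
\]

\begin{mylem}\label{lem-an}
Under (H4), the set $\cW$ is nonempty, open and connected. The functions $H(t)$ and $\E\det\Gamma(t)$ are real analytic in $(t,p)\in[0,T]\times\cW$. In particular, $\Upsilon$ is real analytic.
\end{mylem}

\begin{proof}
List the weights $N_1,\varepsilon_1R_1,\dots,N_L,\varepsilon_LR_L$ as $\omega_1,\dots,\omega_{2L}$. The $l$-th requirement of (H3) has the form $\omega_l+\mathcal T_l\gg0$. The bounded operator $\mathcal T_l$ is defined wherever the earlier requirements hold. It is independent of $\omega_l,\dots,\omega_{2L}$ and norm-continuous in the other parameters.

Thus $\cW$ is built from the space of $(A,C,Q,G,(B_j,D_j)_j)$ in $2L$ steps. Each step produces an open set that projects onto the previous one with nonempty convex fibres. Projections are open maps, so each step preserves connectedness.

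With constant coefficients, (\ref{ric}) has a vector field that is rational in $(K,p)$. By regularity and continuity, $\det\Delta\ne0$ along the solution at every $t\in[0,T]$. Analytic dependence for ordinary differential equations shows that $K$ is analytic in $(t,p)$. The same then holds for $\widehat K,\Psi_i,\varphi,\mu,H,\chi(0)$ and the coefficients of (\ref{chi}).

Give weight one to the entries of $\chi$ and weight two to those of $\Gamma$. The generator of (\ref{chi}), (\ref{Gamma}) preserves the polynomials of weight at most $2d$, and all moments are finite. The expectations of these polynomials therefore solve a finite linear system of ordinary differential equations with analytic coefficients and initial values. One of the polynomials is $\det\Gamma$.
\end{proof}

We use the theorem of Bouleau and Hirsch in the following form \cite{BH91}, \cite[Section 2.1]{N06}. If an $\R^d$-valued random vector $V$ has components in $\mathbb D^{1,2}$ and Malliavin matrix $\Gamma_V$, then
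\begin{equation}\label{BH}
\mathbb P(V\in S,\ \det\Gamma_V>0)=0\quad\text{for every Lebesgue-null Borel set }S\subset\R^d.
\end{equation}

\begin{mypro}\label{prop-crit}
Let (H4) hold, $p\in\cW$ and $\Upsilon(p)\ne0$. Then every feedback representation of $\bar u_L$, on any interval $[t',t'']$, has order at least $d$.
\end{mypro}

\begin{proof}
The function $t\mapsto\E\det\Gamma(t)$ is analytic, nonnegative and positive at $T$. Choose $t_0\in(t',t'')$ at which it is positive. The matrix $O:=\int_{t_0}^{t''}H^\top H\dd t$ is invertible. Indeed, $Oy=0$ implies $Hy=0$ on an interval, hence on $[0,T]$ by analyticity, and then $y=0$ because $\Upsilon(p)\ne0$. Since the drift of $\chi$ is deterministic, there is a constant vector $c$ with
\begin{equation}\label{predict}
\E\Big[\int_{t_0}^{t''}H^\top\bar u_L\,\dd t\,\Big|\,\mathcal F_{t_0}\Big]=O\chi(t_0)+c.
\end{equation}

Take a representation of order $k$, and let $\eta^y$ solve its state equation from $\eta^y(t_0)=y$. The map
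\[
\Phi:\R^k\to\R^d,\qquad\Phi(y):=\E\int_{t_0}^{t''}H(t)^\top\mathsf h(t,\eta^y(t))\dd t,
\]
is Lipschitz. By the Markov property, the left side of (\ref{predict}) equals $\Phi(\eta(t_0))$. Hence $\chi(t_0)$ lies a.s.\ in the $\sigma$-compact set $O^{-1}(\Phi(\R^k)-c)$. If $k<d$, this set is Lebesgue-null. Then (\ref{BH}) gives $\det\Gamma(t_0)=0$ a.s., contrary to the choice of $t_0$.
\end{proof}

\subsection{A family of games of full order}

It remains to find one $p\in\cW$ with $\Upsilon(p)\ne0$. Choose orthonormal coordinates in $\R^n$ in which no coordinate $\sigma_i$ of $\sigma$ vanishes. Consider the games
\begin{equation}\label{family}
\begin{gathered}
A=C=G=0,\quad D_j=0,\quad B_j=(\sigma,0,\dots,0)\in\R^{n\times m_j},\\
Q=\mathrm{diag}(q_1,\dots,q_n),\quad R_j=r_jI,\quad N_j=-\varepsilon_j\nu_j^{-1}I,
\end{gathered}
\end{equation}
where the $q_i>0$ are distinct, $\varepsilon_jr_j>0$ and $\varepsilon_j\nu_j<0$.

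We associate with (\ref{family}) a static game in finite-dimensional variables $u_j,v_j$. It depends on real parameters $z$ and $a$, and its functionals are
\[
z^{-1}\ip{Qy_j}{y_j}+\sum_{i=1}^Lr_i|u_i|^2+\nu_j^{-1}|v_j|^2,\qquad y_j:=\sum_{i=1}^LB_iu_i+v_j+\sigma a.
\]
They satisfy (H3) for $z^{-1}=0$, and hence for all large $z$. The recursion (\ref{lift}) turns them into
\begin{equation}\label{static}
z^{-1}\ip{\bQ(\bB U+\Sigma a)}{\bB U+\Sigma a}+\ip{\bR U}{U},
\end{equation}
with the same matrices as in (\ref{aug}). Lemma \ref{lem-lift} at $z^{-1}=0$ shows that $\bR$ is invertible. Put $M:=-\bB\bR^{-1}\bB^\top\bQ\in\R^{d\times d}$. The critical point of (\ref{static}) is
\[
U=-\bR^{-1}\bB^\top\bQ(zI-M)^{-1}\Sigma a.
\]
Let $\ell$ be the row of $-\bR^{-1}\bB^\top\bQ$ that belongs to the first component of $u_L$. By Lemma \ref{lem-lift}, for large $z$ this component equals $\mathsf T(z)a$ at the static equilibrium, where
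\[
\mathsf T(z):=\ell(zI-M)^{-1}\Sigma.
\]
The degree of a rational function is its number of poles on the Riemann sphere, counted with multiplicity. Clearly $\deg\mathsf T\leqslant d$.

\begin{mylem}\label{lem-deg}
The numbers $r_j,\nu_j$ in (\ref{family}) can be chosen so that $\deg\mathsf T=d$.
\end{mylem}

\begin{proof}
We solve the static game from player $1$ upwards. Only the first component of each control affects $y_j$, and the others vanish at the optimum, so we treat the controls as scalars. For a scalar $b$, the critical value of $z^{-1}\ip{Q(\sigma b+v)}{\sigma b+v}+\nu_j^{-1}|v|^2$ over $v$ is $\pi_j(z)b^2$, where
\[
\pi_j(z):=\sum_{i=1}^n\frac{\sigma_i^2q_i}{z+\nu_jq_i}.
\]
Let $a_j:=a+\sum_{i>j}u_i$. The responses of players $1,\dots,j$ are linear in $a_j$, so we may write
\[
a_j+\sum_{i\leqslant j}u_i=\theta_ja_j,\qquad\sum_{i\leqslant j}r_iu_i^2=\kappa_ja_j^2,\qquad\theta_0=1,\quad\kappa_0=0.
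\]
Up to terms independent of $u_j$, player $j$ faces $r_ju_j^2+\phi_j(a_j+u_j)^2$, where
\begin{equation}\label{phi1}
\phi_j:=\kappa_{j-1}+\theta_{j-1}^2\pi_j.
\end{equation}
With $\beta_j:=r_j/(r_j+\phi_j)$, it follows that
\[
u_j=(\beta_j-1)a_j,\qquad\theta_j=\beta_j\theta_{j-1},\qquad\kappa_j=\beta_j^2\big(\kappa_{j-1}+\phi_j^2/r_j\big).
\]
Substituting these into (\ref{phi1}) gives
\begin{equation}\label{phi2}
\phi_{j+1}=\beta_j\phi_j+\beta_j^2\theta_{j-1}^2(\pi_{j+1}-\pi_j).
\end{equation}

We now choose $\nu_1,r_1,\nu_2,r_2,\dots$ in this order, with the prescribed signs, so that $\deg\phi_j\geqslant d_j$. For any $\nu_1\ne0$, the function $\phi_1=\pi_1$ has $n$ poles. Suppose $\deg\phi_j\geqslant d_j$. The functions $\phi_j,\theta_{j-1},\pi_j$ do not depend on $r_j$, and $\theta_{j-1}\not\equiv0$. For all but finitely many $r_j$, the equation $\phi_j=-r_j$ therefore has $d_j$ distinct simple roots $z_1,\dots,z_{d_j}\in\mathbb C$, none of which is a zero or pole of $\theta_{j-1}$ or a pole of $\pi_j$. Fix such an $r_j$.

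For each $l$, the value $\pi_{j+1}(z_l)$ is a rational function of $\nu_{j+1}$. It is not constant, since it is asymptotic to $|\sigma|^2/\nu_{j+1}$ at infinity. Hence all but finitely many $\nu_{j+1}$ have the following two properties.

(i) $\pi_{j+1}(z_l)$ is finite and different from $\pi_j(z_l)$ for every $l$.

(ii) None of the $n$ points $-\nu_{j+1}q_i$ is a zero or pole of $\theta_j$, or a pole of $\kappa_j$.

By (i) and (\ref{phi2}), $\phi_{j+1}$ has a double pole at each $z_l$. By (ii) and (\ref{phi1}), it has a pole at each $-\nu_{j+1}q_i$, and by (i) these points differ from the $z_l$. Thus $\deg\phi_{j+1}\geqslant2d_j+n=d_{j+1}$.

Finally, for any $r_L\ne0$, the function $\mathsf T=\beta_L-1$ is a M\"obius transform of $\phi_L$, and so has the same degree.
\end{proof}

Identity (\ref{phi2}) shows where the doubling comes from. The double poles occur because consecutive players use different worst-case models, so that $\pi_{j+1}\ne\pi_j$.

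\begin{mypro}\label{prop-fam}
If $p\in\cW$ has the form (\ref{family}) and $\deg\mathsf T=d$, then $\Upsilon(p)\ne0$.
\end{mypro}

\begin{proof}
The vectors $M^k\Sigma$, $k\geqslant0$, span $\R^d$. Otherwise, restricting $M$ to their span would give $\deg\mathsf T<d$. By transposition, the rows $\ell M^k$ span as well.

For (\ref{family}) we have $\cC=0$, $\Delta=\mathrm{diag}(\bR,K_2)$ and $\Theta\zeta=(-\bR^{-1}\bB^\top Y,0)$. In particular $F=0$, and $\Gamma(T)=\int_0^Tee^\top\dd t$ is deterministic. The solution of (\ref{Psi}) is
\[
\Psi_1(T-\tau)=\begin{pmatrix}\mathsf c(\tau)\\ \bQ\,\mathsf s(\tau)\end{pmatrix},\qquad
\mathsf c(\tau):=\sum_{k\geqslant0}\frac{(-M)^k\tau^{2k}}{(2k)!},\quad
\mathsf s(\tau):=\sum_{k\geqslant0}\frac{(-M)^k\tau^{2k+1}}{(2k+1)!}.
\]
The first row of $H(T-\tau)$ is $\ell\,\mathsf s(\tau)$. If $Hy\equiv0$, then $\ell M^ky=0$ for all $k$, and so $y=0$. Thus $\int_0^TH^\top H\dd t$ is invertible.

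By (\ref{feedback}), $X(t)-\mathsf c(T-t)\chi(t)$ is deterministic. Comparing diffusion coefficients gives $\mathsf c(\tau)e(T-\tau)=\Sigma$. For small $\tau$, therefore,
\[
e(T-\tau)=\sum_{k\geqslant0}\alpha_k\tau^{2k}M^k\Sigma,\qquad\text{where }\sec x=\sum_{k\geqslant0}\alpha_kx^{2k}.
\]
All the $\alpha_k$ are positive. If $y^\top e\equiv0$, then $y^\top M^k\Sigma=0$ for all $k$, and so $y=0$. Thus $\Gamma(T)$ is invertible.
\end{proof}

\subsection{The optimal order}

\begin{mythm}\label{thm-lower}
Let (H4) hold, with any $T>0$ and any $L,n,m_1,\dots,m_L\geqslant1$. There is a relatively closed Lebesgue-null subset $\mathcal Z$ of the nonempty open set $\cW$ such that the following hold for every $p\in\cW\setminus\mathcal Z$.

{\rm(i)} The robust Stackelberg equilibrium has an affine feedback representation of order $(2^L-1)n$ on $[0,T]$.

{\rm(ii)} The leader's control $\bar u_L$ has no feedback representation of smaller order, in the sense of Definition \ref{def-order}, on any subinterval of $[0,T]$.

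\noindent In particular, for these coefficients the minimal order of the two-player game is $3n$. The theorem remains true in the parameter space obtained by fixing any of $A,C,G,D_1,\dots,D_L$ at zero.
\end{mythm}

\begin{proof}
Take a game (\ref{family}) with $\deg\mathsf T=d$, as provided by Lemma \ref{lem-deg}. Replacing $Q$ by $\lambda Q$ with $\lambda>0$ replaces $\mathsf T(z)$ by $\mathsf T(z/\lambda)$, which has the same degree. At $\lambda=0$ the game satisfies (H3), by the signs of $r_j$ and $\nu_j$. Since $\cW$ is open, the game lies in $\cW$ for small $\lambda>0$. Proposition \ref{prop-fam} now gives $\Upsilon\not\equiv0$.

By Lemma \ref{lem-an}, $\Upsilon$ is analytic on a connected open set. Its zero set $\mathcal Z$ is therefore relatively closed and null. Statement (i) follows from Theorem \ref{thm-upper}, and (ii) from Proposition \ref{prop-crit}. Each smaller parameter space contains (\ref{family}) and leaves the weights $R_j,N_j$ free, so the same proof applies to it.
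\end{proof}

\begin{Remark}
Let $L=2$ and $p\in\cW\setminus\mathcal Z$. Then the equilibrium is not a Lipschitz feedback of the pair $(x_1,x_2)$ of worst-case states, since that would give order $2n$. The third block of $X$ is needed.
\end{Remark}

We close the section with two examples for the game of \cite{XS24}. In both, $Q,G\geqslant0$ and $R_1,N_2\gg0$, so the two middle requirements of (H3) hold once the first does. We check the first and the last with $\xi,\sigma,g_j$ set to zero.

\begin{Example}
Let $n=m_1=m_2=1$, $T=\frac12$, and
\[
\dd x=(u_1+u_2+f)\dd t+\dd W,\qquad Q=R_1=N_1=N_2=1,\quad R_2=-\tfrac12,\quad G=0.
\]
For zero data and $u_1=0$, we have $\|x_1\|^2\leqslant\frac18\|u_2+v_1\|^2$. Hence
\[
J_1(v_1,0,u_2)\leqslant-\tfrac34\|v_1\|^2-\tfrac14\|u_2\|^2,
\]
and (H3) follows from (\ref{compare}). This game has the form (\ref{family}) with $\nu_1=-1$ and $\nu_2=1$. Formula (\ref{phi2}) gives
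\[
\phi_2(z)=\frac{z^2-z+2}{z^2(z+1)},\qquad\mathsf T(z)=\frac{2(z^2-z+2)}{z(z^2-z+2)-4}.
\]
Thus $\deg\mathsf T=3$. For any $\xi$ and constant $g_j$, the minimal order is exactly $3$, by Theorem \ref{thm-upper} and Propositions \ref{prop-crit} and \ref{prop-fam}.
\end{Example}

\begin{Example}\label{ex-pole}
Let $n=m_2=1$, $m_1=2$, $T=2$, $A=C=Q=D_2=0$, $\sigma=g_j=0$, and
\[
\begin{gathered}
B_1=(2\cdot\mathbf 1_{[0,1)},\,0),\qquad D_1=(0,\,2),\qquad B_2=2\cdot\mathbf 1_{[1,2]},\\
G=1,\qquad R_1=I,\qquad R_2=-1,\qquad N_1=N_2=10.
\end{gathered}
\]
The first requirement of (H3) holds because $(\int_0^2v_1\dd t)^2\leqslant2\int_0^2v_1^2\dd t$. Given $u_2$, write
\[
y:=2\int_1^2u_2\dd t=\E y+\int_0^2\beta\,\dd W,\qquad\text{so that }\E y^2\leqslant4\|u_2\|^2.
\]
The control $u_1=-\frac5{12}(\mathbf 1_{[0,1)}\E y,\ \beta)$ costs $\frac{25}{144}\E y^2$ and leaves $x_1(2)=y/6+\int_0^2v_1\dd t$. Since $\sup_b[(y/6+b)^2-5b^2]=\frac5{144}y^2$, we obtain
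\[
\inf_{u_1}\sup_{v_1}J_1\leqslant\tfrac5{24}\E y^2-\|u_2\|^2\leqslant-\tfrac16\|u_2\|^2.
\]
By (\ref{compare}), (H3) holds, and Theorem \ref{thm-upper} gives a feedback of order $3$ for every $\xi$.

Now start the game at time $2-\tau$, with $0<\tau\leqslant1$, from $\xi\ne0$. The follower then acts only through the diffusion, and all the functionals split into a mean part and a centred part. The mean part of the leader's worst-case functional is
\[
\frac1{1+\tau/10}\Big(\xi+2\int_{2-\tau}^2\E u_2\,\dd t\Big)^2-\int_{2-\tau}^2(\E u_2)^2\dd t.
\]
At a critical point, $\E u_2$ is a constant $b$ with $(1+\tau/10-4\tau)b=2\xi$. For $\tau=10/39$ there is no such $b$.

A Riccati solution on $[0,2]$ that expresses the backward variables of the optimality system through its forward variables would solve this system from every initial time and state. Hence no such solution exists. The decoupling hypothesis of \cite[Proposition 5.1]{XS24} fails for this game, although Theorem \ref{thm-upper} applies.
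\end{Example}

\section{Conclusion}

For bounded deterministic coefficients and uniformly convex or concave nested problems, the robust Stackelberg equilibrium of $L$ players has a feedback representation of order $(2^L-1)n$. For two players this replaces $10n$ by $3n$ and removes the Riccati hypotheses of \cite{XS24}. With constant data, drift uncertainty and a nonzero additive noise term, this order is minimal for almost all coefficients, among all Lipschitz representations.

We have not classified the exceptional games that admit a smaller order. The generic order for purely multiplicative noise, and the accuracy attainable by feedback of lower order, are also left open.

\end{document}
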